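# Hidden Convex Minimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu, Lee, Yang and Zhang gave a sufficient condition for an inequality constrained problem with $C^2$ data on a box to become convex after a coordinatewise change of variables. The condition involves only bounds on the first derivatives and lower bounds on the Hessian eigenvalues. We give a short, self-contained proof of their theorem, including its strict version. The condition supplies one number for each coordinate, these numbers define the new variables, and one differentiation along a curve completes the argument. We also show that, under the same condition, every function whose eigenvalue bound is nonzero becomes strictly convex, even if the condition holds only with equality.

**Key words:** Convexification, Global optimization, Hidden convexity, Strict convexity

## 1. Introduction

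The subject of this paper is the problem

$$
\begin{aligned}
\min\ & g_0(x)\\
\text{s.t. } & g_k(x)\le b_k,\quad k=1,\dots,m,\\
& x\in X,
\end{aligned}
\tag{1}
$$

where $X=[l_1,u_1]\times\dots\times[l_n,u_n]$ with $l_i<u_i$, and $g_0,\dots,g_m\in C^2(X)$. If one change of variables makes all the $g_k$ convex on a convex domain, then every local minimizer of (1) is global. It is therefore useful to recognize from the data that such a change exists.

Convexification by a change of variables has a long history. Ben-Tal [1] treated convexity with respect to generalized means as ordinary convexity for another linear structure, and Horst [2] surveyed domain and range transformations. Li, Sun, Biswal and Gao [4] and Sun, McKinnon and Li [7] developed such transformations for monotone problems. Li, Wu, Lee, Yang and Zhang [5, Theorem 3.3] then obtained a criterion for (1) that mentions no transformation. Further conditions of this kind appear in [8], and Xia [9] surveys the wider subject.

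The proof in [5] starts from a general parametric family of transformations $x_i=t_i(y_i)$. It computes the transformed Hessian, bounds $t_i''/(t_i')^2$ from above and below, and builds sets of admissible parameters from these bounds. It then resolves the sets in three monotonicity cases and intersects them over the functions. Only at the end does it choose a logarithmic family, for which the two bounds coincide.

The goal of this paper is a direct proof. We read the hypothesis as saying that a system of linear inequalities in one unknown has a solution, and we fix that solution before introducing any transformation. Only one transformation then has to be examined. The general family, the bounds on it, the parameter sets and the monotonicity cases all disappear, and no result of [5] is used.

The two analytic ingredients are not new. The logarithmic substitution is that of [5], up to an affine normalization, and the chain rule plays the same role there. Testing convexity along curves is standard in geodesic convexity; see Rapcsák [6], and Kolesnikov and Milman [3] for increasing convex functions under product metrics. Our comparison is with [5], which contains the only proof of the criterion known to us. We have not had access to the full text of [8].

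Section 2 treats a single function, and Section 3 states and proves the criterion. Section 4, which is not needed for that proof, strengthens the conclusion on strict convexity. Section 5 concludes.

## 2. Logarithmic Transformation

By a *transformation* we mean a map $t(y)=(t_1(y_1),\dots,t_n(y_n))$, where each $t_i$ is a $C^2$ function on an open interval, has nonvanishing derivative, and has $[l_i,u_i]$ in its range. Then $Y=t^{-1}(X)$ is a box and $t:Y\to X$ is a homeomorphism.

Given $p\in\mathbb R^n$, introduce the variables

$$
y_i=\int_0^{x_i}e^{-p_ir}\,dr,\qquad i=1,\dots,n. \tag{2}
$$

The inverse map is a transformation, denoted by $x=t_p(y)$, and we put $Y_p=t_p^{-1}(X)$. Explicitly, $x_i=-p_i^{-1}\ln(1-p_iy_i)$ if $p_i\ne0$, and $x_i=y_i$ if $p_i=0$. Each component is smooth, strictly increasing, and convex or concave, so $t_p$ is of the kind admitted in [5].

We write $\partial_i h$ for $\partial h/\partial x_i$.

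**THEOREM 2.1.** *Let $h\in C^2(X)$, and let $\lambda$ be a lower bound for the eigenvalues of $\nabla^2h$ on $X$. If*

$$
\lambda+p_i\,\partial_ih(x)\ge0\qquad\text{for all }x\in X,\ i=1,\dots,n, \tag{3}
$$

*then $h\circ t_p$ is convex on $Y_p$. If all the inequalities (3) are strict, it is strictly convex.*

*Proof.* Let $y(s)$ traverse a nondegenerate segment of $Y_p$ with constant velocity, and put $x(s)=t_p(y(s))$. Dots denote derivatives in $s$. By (2), $e^{-p_ix_i}\dot x_i$ equals the constant $\dot y_i$. Hence $\dot x\ne0$, and differentiation gives $\ddot x_i=p_i\dot x_i^2$. Therefore

$$
\frac{d^2}{ds^2}h(x(s))
=\dot x^T\nabla^2h\,\dot x+\sum_{i=1}^n p_i\,\partial_ih\,\dot x_i^2
\ \ge\ \sum_{i=1}^n(\lambda+p_i\,\partial_ih)\,\dot x_i^2. \tag{4}
$$

The last sum is nonnegative by (3), and it is positive in the strict case. □

## 3. Hidden Convex Programming Problem

A transformation $x=t(y)$ turns (1) into

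$$
\min\{\,g_0(t(y)) : g_k(t(y))\le b_k,\ k=1,\dots,m,\ y\in Y\,\}. \tag{5}
$$

The map $t$ is a homeomorphism between the two feasible sets and preserves objective values. Thus the local minimizers of (1) and (5) correspond, and so do the global ones.

**DEFINITION** ([5]). Problem (1) is *hidden convex* if some transformation makes all of $g_0\circ t,\dots,g_m\circ t$ convex on $Y$. It is *hidden strictly convex* if some transformation makes them all strictly convex.

For $k=0,\dots,m$, let $\lambda_k$ be a lower bound for the eigenvalues of $\nabla^2g_k$ on $X$, and let

$$
\zeta_i^k\le\partial_ig_k(x)\le\eta_i^k\qquad\text{for all }x\in X,\ i=1,\dots,n.
$$

As in [5], the numbers $\zeta_i^k$ and $\eta_i^k$ are taken to be nonzero; Remark 3.1 removes this restriction. A maximum over the empty set is $-\infty$, and a minimum over it is $+\infty$.

**THEOREM 3.1** ([5, Theorem 3.3]). *Let $g_0,\dots,g_m\in C^2(X)$ have the bounds above. Suppose that, for each $i=1,\dots,n$,*

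$$
\max\Big\{0,\ \max_{k:\,\zeta_i^k>0}\Big(-\frac{\lambda_k}{\zeta_i^k}\Big)\Big\}
\le\min_{k:\,\zeta_i^k<0}\Big(-\frac{\lambda_k}{\zeta_i^k}\Big) \tag{6}
$$

*or*

$$
\max_{k:\,\eta_i^k>0}\Big(-\frac{\lambda_k}{\eta_i^k}\Big)
\le\min\Big\{0,\ \min_{k:\,\eta_i^k<0}\Big(-\frac{\lambda_k}{\eta_i^k}\Big)\Big\}. \tag{7}
$$

*Then (1) is hidden convex. If, for each $i$, one of (6) and (7) holds strictly, then (1) is hidden strictly convex.*

*Proof.* For each $i$, take an inequality that holds and choose a real number $p_i$ between its two sides. If the inequality is (6), then $p_i\ge0$, and clearing denominators gives

$$
0\le\lambda_k+p_i\zeta_i^k\le\lambda_k+p_i\,\partial_ig_k(x)\qquad\text{for all }k\text{ and all }x\in X.
$$

If it is (7), then $p_i\le0$, and in the same way

$$
0\le\lambda_k+p_i\eta_i^k\le\lambda_k+p_i\,\partial_ig_k(x)\qquad\text{for all }k\text{ and all }x\in X.
$$

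In the strict case, choose $p_i$ strictly between the two sides of a strict inequality. The first inequality in the corresponding display is then strict. Theorem 2.1 now applies to every $g_k$ with the same $p$ and gives both assertions. □

**Remark 3.1.** The alternatives (6) and (7) form a single condition. Consider the system in one real unknown $q$,

$$
\lambda_k+q\,\zeta_i^k\ge0,\qquad \lambda_k+q\,\eta_i^k\ge0,\qquad k=0,\dots,m. \tag{8}
$$

For $q\ge0$ the first group of inequalities implies the second, and for $q\le0$ the second implies the first. So (6) says exactly that (8) has a nonnegative solution, and (7) says that it has a nonpositive one.

Any solution $q=p_i$ gives the $i$th inequality (3) for every $g_k$, because $\partial_ig_k$ lies between $\zeta_i^k$ and $\eta_i^k$. Hence (1) is hidden convex whenever (8) is solvable for each $i$, whether or not some of the bounds vanish.

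**Remark 3.2.** The intermediate results of [5] on general transformations follow from the same computation. For any transformation $t$, the image of a segment satisfies $\ddot x_i=\kappa_i\dot x_i^2$, where $\kappa_i=t_i''/(t_i')^2$. Thus (4) holds with the function $\kappa_i$ in place of $p_i$. It follows that (5) is convex if every value of $\kappa_i$ on $Y$ solves (8), for each $i$, and strictly convex if every value solves (8) strictly. The hypotheses of [5, Theorems 2.1 and 3.2] require this, and also that each $t_i$ be convex or concave.

## 4. The Hidden Strictly Convex Problem

The equality case of (4) shows that strict inequalities are unnecessary when the eigenvalue bound is nonzero.

**THEOREM 4.1.** *Let $h$ and $\lambda$ be as in Theorem 2.1, and suppose that (3) holds. If $\lambda\ne0$, then $h\circ t_p$ is strictly convex on $Y_p$.*

*Proof.* Otherwise the convex function $h\circ t_p$ is affine on a nondegenerate segment, along which the left side of (4) vanishes. That side is the sum of the nonnegative terms

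$$
\dot x^T\nabla^2h\,\dot x-\lambda\|\dot x\|^2
\qquad\text{and}\qquad
(\lambda+p_i\,\partial_ih)\,\dot x_i^2,\quad i=1,\dots,n,
$$

so all of these vanish.

Each $\dot x_i=e^{p_ix_i}\dot y_i$ is either identically zero or never zero. In the second case $p_i\,\partial_ih(x(s))=-\lambda\ne0$, so $\partial_ih(x(s))$ is constant. Consequently

$$
\lambda\|\dot x\|^2=\dot x^T\nabla^2h\,\dot x=\sum_{i=1}^n\dot x_i\,\frac{d}{ds}\partial_ih(x(s))=0.
$$

This is impossible, since $\lambda\ne0$ and $\dot x\ne0$. □

A constant function shows that the assumption $\lambda\neq0$ cannot be dropped.

**COROLLARY 4.1.** *Suppose that (6) or (7) holds for each $i$. If $\lambda_0\ne0$, then (1) has at most one local minimizer. If $\lambda_k\ne0$ for all $k$, then (1) is hidden strictly convex.*

*Proof.* Take $p$ as in the proof of Theorem 3.1. Then (5) is convex, and by Theorem 4.1 each $g_k\circ t_p$ with $\lambda_k\ne0$ is strictly convex. A convex problem with a strictly convex objective has at most one local minimizer. □

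**EXAMPLE 4.1.** Consider

$$
\begin{aligned}
\min\ & g_0(x)=\tfrac12(x_1^2+x_2^2)-3x_1-3x_2\\
\text{s.t. } & g_1(x)=x_1x_2+x_1+x_2\le5,\\
& 1\le x_i\le2,\quad i=1,2.
\end{aligned}
$$

The feasible set is not convex, since it contains $(1,2)$ and $(2,1)$ but not their midpoint. The best bounds are $\lambda_0=1$, $\lambda_1=-1$, $[\zeta_i^0,\eta_i^0]=[-2,-1]$ and $[\zeta_i^1,\eta_i^1]=[2,3]$. For both coordinates, (6) reads $\frac12\le\frac12$ and (7) fails, so the strict part of Theorem 3.1 does not apply.

By Corollary 4.1 the problem is nevertheless hidden strictly convex. Its minimizer exists by compactness and is unique, so by symmetry it lies on the diagonal. As $g_0$ decreases along the diagonal of the box, the minimizer is $x_1=x_2=\sqrt6-1$.

## 5. Epilogue

Inequality (4) explains the form of the criterion of Li, Wu, Lee, Yang and Zhang. Bending the $i$th coordinate at the rate $p_i$ adds $p_i\,\partial_ig_k$ to the curvature bound $\lambda_k$ in that coordinate. Conditions (6) and (7) state that one rate keeps this sum nonnegative for every function and for every slope within the given bounds.
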